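# Exact Depth Recovery from Chosen Samples: A Tight Lower Bound for Convex Convolutional Objectives and a Weighted ℓ₁ Program That Beats It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact recovery of an $N\times N$ depth profile by a fixed convex program, from samples chosen with knowledge of the profile. Ma, Carlone, Ayaz and Karaman use all edge pixels and their neighbors, which means order $N$ samples for a fixed polyhedral scene. *Can a better convex objective do without sampling the edges?* Our first contribution is a negative answer for every objective that sums one convex function of depth differences over all $r\times r$ windows. A single crease of length $\Lambda$ in a generic direction forces order $\Lambda/r$ samples. Our second contribution is a matching objective: for a fixed continuous polyhedral scene with such a crease, the optimal count is $\Theta(N/r)$ for $3\le r\le N/\log N$. Our third contribution shows that the obstruction disappears without translation invariance. We multiply the original $\ell_1$ objective by a quadratic weight that lies between 1 and 2 and does not depend on the scene. Every continuous scene with $k$ triangular faces, with angles bounded below, is then recovered exactly from $O(k\log N)$ samples. Under noise of size $\varepsilon$, the mean error is $O(\varepsilon k\log N)$. No choice of weights between 1 and 2 removes the logarithm.

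## I. Introduction

A robot on a narrow communication link can send a few pixels of a depth image and let the receiver compute the rest. Ma, Carlone, Ayaz and Karaman [1] propose that the receiver minimize the $\ell_1$ norm of the horizontal and vertical second differences. Their geometric condition for exact recovery in 3D is that every edge pixel be sampled along with its neighbors [1, Prop. 8]. Their compression scheme is built on this condition.

The condition is expensive. Two walls meeting along a line are described by six numbers, yet the number of edge pixels grows linearly with the resolution. One might hope to close this gap with better kernels, and [1] already reports a gain in accuracy from adding a diagonal kernel.

**Contribution.** We determine how much kernels can achieve, and we give a different modification that achieves much more. As in the compression setting of [1], the sample set may depend on the profile, while the objectives that we construct do not.

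The first contribution (Section V-A) is a lower bound for all convex convolutional objectives of width $r$. Along a crease in a generic direction, they need a sample every $O(r)$ pixels. Thus no kernel of bounded size improves on edge sampling by more than a constant factor.

The second contribution (Section V-B) is a convolutional $\ell_1$ objective that attains this bound on continuous polyhedral scenes, up to an additive logarithm.

The third contribution (Section V-C) keeps the three-point kernels of [1] and weights them by a convex quadratic function of the pixel position. On a fixed continuous polyhedral scene, this linear program needs only $O(\log N)$ samples. It also has an a priori error bound under noise, whereas the 3D bounds of [1] are a posteriori.

Section VI describes how the samples are selected. All proofs are in the appendices.

## II. Related Work

**Choosing samples for reconstruction.** The guarantee in [1] comes from the cosparse recovery condition of Nam et al. [2]. Inpainting-based compression also selects pixels for a fixed decoder [3], often along edges [4]. Wolff et al. [5] note that three samples per planar region suffice if the segmentation is known. Our decoders are given no segmentation. We know of no earlier sample lower bound covering all convex convolutional objectives, and of no $o(N)$ exact-recovery guarantee for polyhedral scenes with a fixed second-difference objective.

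**Weighted second-order objectives.** In one variable, the unweighted problem often has many minimizers [1], [6]. The closest precedent for our weight is due to Boursier and Flammarion [7]. They prove that weighting the second derivative by $\sqrt{1+x^2}$ makes the univariate interpolant unique, and sparsest under an assumption on the data. In two variables, one must also control the many rows and columns that contain no sample. Weights derived from a color image are used in [8]; ours use no side information. Ambrosio, Brena and Conti [9] study the continuous Hessian–Schatten variation. Like them, we compare the objective with a sum of Laplacians to control the sign of the curvature.

**Stencils and discrete convexity.** Bounded stencils and fixed meshes are known to limit monotone difference schemes [10] and the approximation of convex functions [11]. Our lower bound is in this spirit. The filters in our matching construction are the linear forms that describe discrete convexity in [12], [13].

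**Quadtree models.** Our measure of scene complexity is modeled on wedgelets [14] and platelets [15].

## III. Preliminaries and Notation

Let $N\ge4$ be a power of two and $\Omega=\{1,\dots,N\}^2$. A *profile* is a function $Z:\Omega\to\mathbb R$. Distances and diameters use the $\ell_\infty$ norm unless stated otherwise, and $S[d]$ is the set of lattice points within distance $d$ of $S$. We write $x_\pm=\max(\pm x,0)$. The letter $C$ denotes absolute constants, which may change from line to line.

The second differences are
$$D_iZ(p)=Z(p-e_i)-2Z(p)+Z(p+e_i),\qquad i=1,2,$$
and are set to zero when $p-e_i$ or $p+e_i$ is outside $\Omega$. We put
$$\mathsf L=D_1+D_2,\qquad \|Z\|_S=\sum_{p\in S}|Z(p)|,\qquad \|DZ\|_S=\|D_1Z\|_S+\|D_2Z\|_S .$$
The *edge set* $\mathcal E(Z)$ consists of the pixels where $D_1Z$ or $D_2Z$ is nonzero.

**Definition 1 (Crease).** A *crease* is a function $\ell_0+\lambda\ell_+$, where $\ell_0$ is affine, $\lambda\ne0$, and $\ell(p)=a\cdot p+c$ with $\|a\|_2=1$. Its *normal* is $a$, its *fold* is the line $\ell=0$, and its *sign* is the sign of $\lambda$.

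A crease $Z$ satisfies
$$D_iZ(p)=\lambda\,\big(|a_i|-|\ell(p)|\big)_+ .\tag{1}$$

**Definition 2 (Dyadic complexity).** The *dyadic squares* are obtained from $\Omega$ by repeated quartering. A dyadic square $P$ of side $s$ is *simple* if either

- $Z$ is affine on $P[s]\cap\Omega$, or
- $P[s]\subseteq\Omega$ and $Z$ agrees with a crease on $P[s]$.

We let $\kappa(Z)$ be one plus the number of dyadic squares that are not simple.

**Definition 3 (Polyhedral scene).** A *polyhedral scene* is a continuous function $\zeta$ on $[0,1]^2$ that is affine on each triangle of a triangulation. Its profile is $Z(p)=\zeta(p/N)$.

**Proposition 4 (Complexity of polyhedral scenes).** *If there are $k$ triangles and all their angles are at least $\vartheta$, then $\kappa(Z)\le C_\vartheta\,k\log N$ and $|\mathcal E(Z)|\le CkN$.*

The proof is in Appendix A. In words, $\kappa$ counts the vertices of the scene once per scale and does not charge for the length of its edges.

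## IV. Problem Formulation

Given a true profile $Z^\diamond$, a sample set $\mathcal M\subseteq\Omega$ and an objective $f$, the receiver solves
$$\min_Z f(Z)\quad\text{subject to}\quad Z=Z^\diamond\text{ on }\mathcal M.\tag{2}$$
The basic objective of [1] is $f_{\mathrm{L1}}(Z)=\|DZ\|_\Omega$.

**Definition 5 (Sample count).** We write $m_f(Z^\diamond)$ for the least size of a set $\mathcal M$ for which $Z^\diamond$ is the unique solution of (2).

**Definition 6 (Convex convolutional objective).** Let $B=\{0,\dots,r-1\}^2$. Call a pixel *inner* if both its coordinates lie in $[r,N-r+1]$. An objective is *convex convolutional of width $r$* if
$$f(Z)=\sum_{u:\ u+B\subseteq\Omega}\varphi\big((Z(u+q))_{q\in B}\big)+f_\partial(Z).$$
Here $\varphi:\mathbb R^B\to\mathbb R$ is convex and is unchanged when a constant is added to all its arguments. The boundary term $f_\partial$ does not depend on the inner pixels.

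No symmetry, smoothness or homogeneity is assumed, and $\varphi$ may depend on $N$. The class contains every sum of convex penalties on convolutions with zero-sum kernels that fit in $B$. To see this, assign each term to the window with the same lower left corner as the bounding box of its support. If that window leaves $\Omega$, the term involves no inner pixel. In particular, the objectives `L1` and `L1diag` of [1] are convex convolutional of width 3.

We compare this class with the weighted objective
$$f_w(Z)=\sum_{p\in\Omega}w(p)\big(|D_1Z(p)|+|D_2Z(p)|\big),\qquad w(p)=1+\eta\,\frac{\|p\|_2^2}{2N^2}.\tag{3}$$
For $0<\eta\le1$ the weights lie in $[1,2]$. Problem (2) is then a linear program of the same size as that of [1].

## V. Analysis: Sample Counts for Exact Recovery

Table I summarizes the results.

| Objective | Samples | Result |
|---|---|---|
| `L1`, sampling edges and neighbors | $\Theta(N)$ used | [1, Prop. 8] |
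| Any convex convolutional objective of width $r$ | $\Omega(N/r)$ | Theorem 8 |
| The best such objective | $O(N/r)$ | Theorem 9 |
| The weighted objective (3) | $O(\log N)$ | Theorem 11 |

*Table I. Sample counts for a fixed polyhedral scene with a fold of badly approximable slope, for $3\le r\le N/\log N$.*

### A. A Lower Bound for Convolutional Objectives

The bound applies when the fold is not nearly parallel to a short lattice vector.

**Definition 7 (Generic normal).** Let $r\ge2$ and $0<\delta\le1$. A unit vector $a$ is *$(r,\delta)$-generic* if, for both $R=r$ and $R=4r/\delta^2$,
$$|a\cdot v|\ge\delta/R\qquad\text{for all }v\in\mathbb Z^2\text{ with }0<\|v\|_\infty<R .$$

Most normals are generic. For uniformly random $a$, the event $|a\cdot v|<\delta/R$ has probability at most $\delta/(R\|v\|_\infty)$. Up to sign, there are $4j$ vectors with $\|v\|_\infty=j$. So for each $r$, at most a fraction $8\delta$ of normals fail the condition.

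A slope is *badly approximable* if its normal satisfies $|a\cdot v|\ge\delta/\|v\|_\infty$ for some $\delta>0$ and all integer $v\neq0$. The slope $\sqrt2$ is an example. Such a normal is $(r,\delta)$-generic for every $r$.

**Theorem 8 (Folds must be sampled).** *Consider a crease with an $(r,\delta)$-generic normal, and a segment of its fold of Euclidean length $\Lambda$. Suppose that all lattice points within distance $r$ of the segment lie in $\Omega$, and that $Z^\diamond$ agrees with the crease on them. Then every convex convolutional objective $f$ of width $r$ satisfies*
$$m_f(Z^\diamond)\ \ge\ \Big\lfloor \frac{\delta^3\Lambda}{8r}\Big\rfloor .$$

The proof is in Appendix B. It finds a strip of width $\delta/(2r)$ on one side of the fold in which any single pixel can be changed without increasing $f$. Every pixel of that strip must therefore be sampled. The bound holds even if $\varphi$ is designed for this particular profile.

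### B. A Matching Convolutional Objective

**Theorem 9 (Recovery with width $r$).** *For every $N$ and $3\le r\le N$ there is a convex convolutional objective $f$ of width $r$, a weighted $\ell_1$ norm of linear filters, such that every profile satisfies*
$$m_f(Z^\diamond)\le C\Big(\kappa(Z^\diamond)+\frac{|\mathcal E(Z^\diamond)|}{r}\Big).$$

The proof is in Appendix E. Combining the two theorems with Proposition 4 gives the exact order.

**Corollary 10 (Optimal trade-off).** *Fix a polyhedral scene in which two non-coplanar faces share an edge of badly approximable slope. For large $N$ and $3\le r\le N/\log N$, the minimum of $m_f(Z^\diamond)$ over convex convolutional objectives of width $r$ is $\Theta(N/r)$. The constants depend only on the scene.*

For the lower bound, apply Theorem 8 to the middle third of the shared edge.

### C. Recovery with a Fixed Weight

Suppose that the profile is convex near a pixel at which both second differences are positive. Raise that pixel by a small amount $h$. In each direction, this moves curvature $2h$ from the pixel to its two neighbors, so $f_{\mathrm{L1}}$ does not change. In contrast, $f_w$ increases by $h\,\mathsf Lw=2\eta h/N^2$. The next theorem shows that, after few samples are taken, *every* perturbation costs at least this much per unit of $\ell_1$ norm.

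**Theorem 11 (Exact recovery with a fixed weight).** *There is an absolute constant $\eta_0\in(0,1]$ with the following property. Every profile $Z^\diamond$ has a sample set $\mathcal M$ with $|\mathcal M|\le C\kappa(Z^\diamond)$ such that, for $0<\eta\le\eta_0$,*
$$f_w(Z)-f_w(Z^\diamond)\ \ge\ \frac{2\eta}{N^2}\,\|Z-Z^\diamond\|_\Omega\qquad\text{whenever }Z=Z^\diamond\text{ on }\mathcal M.\tag{4}$$
*In particular, $m_{f_w}(Z^\diamond)\le C_\vartheta\, k\log N$ for the scenes of Proposition 4.*

The proof is in Appendices C and D. The scene may mix convex and concave folds, and the receiver is told neither their positions nor their signs.

**Corollary 12 (Recovery error, noisy samples).** *Take $\mathcal M$ and $\eta$ as in Theorem 11, and suppose that $|y-Z^\diamond|\le\varepsilon$ on $\mathcal M$. Every minimizer $Z^\star$ of $f_w$ subject to $|Z-y|\le\varepsilon$ on $\mathcal M$ satisfies*
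$$N^{-2}\|Z^\star-Z^\diamond\|_\Omega\le(16/\eta+2)\,\varepsilon|\mathcal M| .$$

*Proof.* Since $Z^\diamond$ is feasible, $f_w(Z^\star)\le f_w(Z^\diamond)$. Reset $Z^\star$ to $Z^\diamond$ on $\mathcal M$. This changes each sampled value by at most $2\varepsilon$, so it raises $f_w$ by at most $32\varepsilon|\mathcal M|$. Now apply (4) and the triangle inequality. ∎

Both the logarithm and the continuity of the scene are needed.

**Proposition 13 (Limits of weighting).** *Let $f$ be obtained from $f_{\mathrm{L1}}$ by giving each term an arbitrary weight in $[1,2]$.*

1. *There is a polyhedral scene, independent of $N$ and of the weights, with $m_f(Z^\diamond)\ge\log_2N-6$.*
2. *The step profile $Z^\diamond(x,y)=\mathbf 1\{x>N/2\}$ has $m_f(Z^\diamond)\ge N/8$.*

The proof is in Appendix F.

## VI. Algorithm for Sample Selection

The following procedure builds the set $\mathcal M$ of Theorem 11.

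**Algorithm 1.**

1. Starting from $\Omega$, repeatedly quarter every square of side at least 2 that is not simple. Call the resulting squares *leaves*.
2. Let $\mathcal S$ be the union of the leaves of side less than 1024. Sample $\mathcal S[1]\cap\Omega$.
3. Cut each remaining leaf, of side $s$, into dyadic *tiles* of side $t=s/64\ge16$.
4. In each tile, with local coordinates $\{1,\dots,t\}^2$, sample $p$ and $p+e_1$ for the four points $p\in\{t/4,3t/4\}^2$.
5. When two tiles share a boundary segment, call it an *interface*. For each of its two sides, choose coordinates in which it separates rows 0 and 1 along columns $1,\dots,2n$, with row 1 on that side. Sample $(1,0)$, $(2n,0)$, $(n,n)$ and $(n+1,n)$.

There are at most $3\kappa(Z^\diamond)$ leaves, and each interface is a full side of some tile. Hence $|\mathcal M|\le C\kappa(Z^\diamond)$. The receiver uses only the positions and values of the samples.

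## VII. Conclusion and Future Work

For generic creases, the edge sampling of [1] is optimal up to a constant among convex convolutional objectives of bounded width. On polyhedral scenes, width $r\le N/\log N$ saves a factor of order $r$ and no more. A fixed quadratic weight reduces the count to $O(\log N)$.

These results are asymptotic. The constants in Algorithm 1 are large, and we report no experiments. The lower bound concerns exact recovery and does not rule out accurate approximation from fewer samples. It also does not cover objectives defined by minimizing over auxiliary fields, such as total generalized variation. Practical constants and a treatment of such objectives remain open.

## Appendix A. Auxiliary Lemmas and Proof of Proposition 4

In the appendices we write $Z$ for $Z^\diamond$. The first lemma is a discrete form of d'Alembert's formula. It lets four samples control the flux through an interface of any length.

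**Lemma 14 (Flux identity).** *Let $n\ge2$ and $\Theta=\{(x,y)\in\mathbb Z^2: y\ge1,\ y<x<2n+1-y\}$. Every function $W$ satisfies*
$$\sum_{x=1}^{2n}\big(W(x,1)-W(x,0)\big)=\sum_\Theta(D_1W-D_2W)+W(n,n)+W(n+1,n)-W(1,0)-W(2n,0).$$

*Proof.* The coefficient of $W(x,y)$ in $\sum_\Theta(D_1W-D_2W)$ is
$$\mathbf 1_\Theta(x-1,y)+\mathbf 1_\Theta(x+1,y)-\mathbf 1_\Theta(x,y-1)-\mathbf 1_\Theta(x,y+1).$$
If the constraint $y\ge1$ is dropped from $\Theta$, this expression factors as
$$-\mathbf 1\{x-y\in\{0,1\}\}\cdot\mathbf 1\{x+y\in\{2n,2n+1\}\}.$$
By parity, it is $-1$ at $(n,n)$ and $(n+1,n)$ and zero elsewhere. Restoring the constraint changes nothing in rows $y\ge2$. In row 1 it gives $+1$ for $1\le x\le2n$, and in row 0 it gives $-1$ for $2\le x\le 2n-1$. All other coefficients vanish. ∎

**Lemma 15 (One-dimensional estimates).** *Let $u$ be defined on $t\ge2$ consecutive integers. Let $A$ be the sum of its absolute second differences, and let $\Pi u$ be its least-squares affine fit. Then $\|\Pi u\|_1\le C\|u\|_1$, $\|u-\Pi u\|_1\le Ct^2A$, and*
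$$\max_j|u(j)|+t\max_j|u(j+1)-u(j)|\le C\big(t^{-1}\|u\|_1+tA\big).\tag{5}$$

*Proof.* The matrix of $\Pi$ has entries $O(1/t)$, which gives the first bound. Let $v$ be the affine function that agrees with $u$ at the first two points. The first differences of $u-v$ are at most $A$ in absolute value, and $|u-v|\le tA$. The other two bounds follow because $\Pi v=v$ and (5) holds for affine functions. ∎

**Lemma 16 (Eight samples control a tile).** *If $W$ vanishes at the eight pixels of Step 4 in a tile $T$ of side $t$, then $\|W\|_T\le Ct^2\|DW\|_T$.*

*Proof.* Put $A=\|DW\|_T$, and let $\Pi_1,\Pi_2$ apply $\Pi$ along the rows and columns of $T$. The function $\beta=\Pi_1\Pi_2W$ lies in the span of $1,x,y,xy$. Set
$$V=W-\beta=(W-\Pi_1W)+\Pi_1(W-\Pi_2W).$$
Lemma 15 gives $\|V\|_T\le Ct^2A$, and $V$ has the same second differences as $W$ inside $T$. By (5), the row maxima of $|V|$ sum to at most $CtA$. So do the absolute vertical first differences of $V$ in $T$.

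Fix $p\in\{t/4,3t/4\}^2$. For $2\le n\le t/8$, apply Lemma 14 to $V$, translated so that $(n,n)$ becomes $p$. All pixels involved lie in $T$, and different values of $n$ use different base rows. Summing over $n$ gives
$$(t/8-1)\,|V(p)+V(p+e_1)|\le CtA.$$
Since $W(p)=W(p+e_1)=0$, we get $|\beta(p+e_1/2)|\le CA$. Bilinear interpolation from these four points gives $|\beta|\le CA$ on $T$, and the claim follows. ∎

**Lemma 17 (Ten points enclose a half-square).** *Let $T$ be a $b\times b$ square of lattice points, $b\ge2$, and let $H$ be a closed half-plane. Then $T\cap H$ lies in the convex hull of a set of at most ten lattice points of $H$ with diameter at most $6b$.*

*Proof.* If $T\subseteq H$, take the corners of $T$. Otherwise, by symmetry, let $H=\{x+\alpha y+c\ge0\}$ with $|\alpha|\le1$. Dirichlet's approximation theorem gives coprime integers $v_1,v_2$ with $1\le v_2\le b$ such that $\theta=v_1+\alpha v_2$ satisfies $|\theta|\le1/b$. In particular, $|v_1|\le v_2$. With $j(x,y)=v_2x-v_1y$ we have
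$$v_2(x+\alpha y+c)=j(x,y)+\theta y+v_2c.$$

Let $Y$ consist of the rows of $T$, the $b$ rows above and the $b$ rows below. Let $j_0$ be the least integer with $j_0+\theta y+v_2c\ge0$ for all $y\in Y$. Every point in these rows with $j\ge j_0$ lies in $H$. Since $\theta y$ varies by less than 3 on $Y$, every point of $T\cap H$ has $j\ge j_0-3$.

On each of the lines $j=j_0-3,\ j_0-2,\ j_0-1$, take the extreme points of $T\cap H$. This uses at most six points.

Suppose that $T$ also has a point with $j\ge j_0$. As $T\not\subseteq H$, the line $j=j_0$ meets the convex hull of $T$ at some point $z$. This line has a lattice point in every $v_2$-th row. So it has one, $p^-$, in the bottom $b$ rows of $Y$, and one, $p^+$, in the top $b$ rows. Because $|v_1|\le v_2$, each point of $T$ with $j\ge j_0$ is at most $2b$ to the right of the line. It therefore lies in the parallelogram with vertices $p^\pm$ and $p^\pm+2be_1$, all of which belong to $H$. Add these four vertices. All chosen points have ordinate in $Y$ and abscissa in $[z_1-2b,z_1+4b]$. ∎

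**Proof of Proposition 4.** Scale the triangulation by $N$. Every edge pixel is within distance 1 of an edge of the triangulation, so $|\mathcal E|\le CkN$.

Let $P$ be a non-simple square of side $s$. The convex hull of $P[s]\cap\Omega$ meets an interior edge at some point $z$. Let $d$ be the Euclidean distance from $z$ to the nearer endpoint of that edge. The open disc of radius $d\sin\vartheta$ about $z$ lies in the union of the two adjacent triangles. If $d\sin\vartheta\ge5s$, this disc would contain $P[s]$, and $P$ would be simple. So $P$ is within $Cs/\sin\vartheta$ of one of at most $3k$ vertices. This leaves $C_\vartheta k$ squares at each of the $1+\log_2N$ scales. ∎

## Appendix B. Proof of Theorem 8

Put $\gamma=\delta/r$ and use the notation of Definitions 1 and 6.

**Sliding the fold through a window.** For $s\in\mathbb R$ define $z_s\in\mathbb R^B$ and $F(s)$ by
$$z_s(q)=\nabla\ell_0\cdot q+\lambda(a\cdot q+s)_+,\qquad F(s)=\varphi(z_s).$$
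The path $s\mapsto z_s$ is affine between the *knots* $s_q=-a\cdot q$, $q\in B$. By genericity, the knots are at least $\gamma$ apart. Hence $F$ is convex between consecutive knots. It is constant on each of the two unbounded intervals, because $\varphi$ ignores added constants.

Let $p$ be a pixel within distance 1 of the given segment, and call $d=\ell(p)$ its *offset*. This pixel is inner. The window $p-q+B$ contains $p$ in position $q$, and on this window $Z$ equals $z_{s_q+d}$ plus a constant. So adding $\lambda h$ to $Z(p)$ changes $f$ by
$$G(d,h)=\sum_{q\in B}\big[\varphi(z_{s_q+d}+\lambda h\mathbf 1_q)-F(s_q+d)\big],$$
where $\mathbf 1_q$ is the indicator of $q$. Call a real number $d$ *loose* if $G(d,h)\le0$ for some $h>0$. If $Z$ is the unique solution of (2), every such pixel with a loose offset must be sampled.

**One side of the fold is loose.** Take $d,d'\in(0,\gamma/2)$, and set $\rho=(d+d')/\gamma$ and $\alpha=\gamma-d-d'$. On $[s_q-\gamma,s_q+\gamma]$, the vector $z_s-\lambda(s-s_q)_+\mathbf 1_q$ is affine in $s$. Therefore
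$$z_{s_q+d}+\lambda(1-\rho)d'\,\mathbf 1_q=\rho\,z_{s_q+d+\alpha}+(1-\rho)\,z_{s_q-d'},$$
$$z_{s_q-d'}+\lambda(1-\rho)d\,\mathbf 1_q=\rho\,z_{s_q-d'-\alpha}+(1-\rho)\,z_{s_q+d}.$$
Apply the convexity of $\varphi$ to both identities and sum over $q$:
$$\begin{aligned}G\big(d,(1-\rho)d'\big)+G\big(-d',(1-\rho)d\big)\le\ &\rho\sum_q\big[F(s_q+d+\alpha)-F(s_q+d)\big]\\ +\ &\rho\sum_q\big[F(s_q-d'-\alpha)-F(s_q-d')\big].\end{aligned}$$

Group the brackets by the interval between knots that contains their arguments. The two unbounded intervals contribute zero. Consecutive knots $s<s'$ contribute
$$F(x+\alpha)-F(x)+F(x'-\alpha)-F(x'),\qquad x=s+d,\quad x'=s'-d'.$$
This is at most zero, because $x'-x\ge\alpha$ and $F$ is convex on $[x,x']$.

So at least one of $d$ and $-d'$ is loose. Since this holds for every pair, either all of $(0,\gamma/2)$ is loose or all of $(-\gamma/2,0)$ is loose. Thus $\mathcal M$ contains every pixel of an open rectangle of length $\Lambda$ and width $\gamma/2$ bordering the segment.

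**Counting the pixels.** Let $R=4r/\delta^2$ and let $a^\perp$ be a unit vector along the fold. The map
$$v\mapsto(a^\perp\cdot v/R,\ R\,a\cdot v)$$
sends $\mathbb Z^2$ to a lattice of determinant 1. Its shortest nonzero vector has Euclidean length $\mu\ge\delta$. For $\|v\|_\infty<R$ this follows from genericity, and for other $v$ the image has length at least $\|v\|_2/R\ge1$.

The lattice consists of points spaced $\mu$ apart on parallel lines spaced $1/\mu$ apart. So every point of the plane is within Euclidean distance $\frac12\sqrt{\mu^2+\mu^{-2}}$ of it. Minkowski's bound $\mu^2\le4/\pi$ makes this less than $1/\mu\le1/\delta$. Hence every open square of side $2/\delta$ contains a lattice point.

In the original coordinates, every open rectangle parallel to the fold with length $2R/\delta=8r/\delta^3$ and width $2/(\delta R)=\gamma/2$ contains a pixel. The rectangle that must be sampled contains $\lfloor\delta^3\Lambda/(8r)\rfloor$ disjoint rectangles of this size. ∎

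## Appendix C. Localization of Perturbations

Run Algorithm 1. Let $U_0$ be the union of the tiles that contain an edge pixel. Let $U$ be the union of these tiles and all tiles that share an interface with one of them.

**Lemma 18 (Geometry of the tiling).**

1. *If $P$ is a leaf of side $s\ge2$, every pixel of $P[s/2]\cap\Omega$ lies in a leaf of side between $s/2$ and $2s$.*
2. *If a leaf $P$ of side $s=64t$ meets $U$, then $P[s]\subseteq\Omega$ and $Z$ agrees with a crease on $P[s]$.*

*Fix such a crease for each leaf $P$ meeting $U$, with data $\ell,a$ and sign $\sigma_P$. Set $\sigma=\sigma_P$ on $U\cap P$.*

3. *Every $p\in U\cap P[s/2]$ satisfies $\sigma(p)=\sigma_P$ and $|\ell(p)|<13t\|a\|_\infty$.*
4. *For $p\in U\cap P$, choose $i$ with $|a_i|=\|a\|_\infty$. Let the* run *$I(p)$ be the maximal segment of $U$ through $p$ in direction $e_i$. Then every pixel of $I(p)$ is at distance less than $26t$ from $p$. On $I(p)$, the difference $D_iZ$ vanishes except at no more than two consecutive pixels.*

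*Proof.* (1) The leaf $P$ is simple. The given pixel lies in a dyadic square $P'$ of side $s/2$ that is inside $P$ or touches it. Since $P'[s/2]\subseteq P[s]$, the square $P'$ is simple and is never split. So the leaf containing it has side at least $s/2$. If that leaf is larger than $P$, exchanging the roles of the two leaves gives the upper bound.

(2) By (1), every pixel of a tile of side $t$ in $U$ is within distance $3t$ of an edge pixel. So $Z$ is not affine on $P[s]\cap\Omega$, and the second case of Definition 2 applies.

(3) The tile of $p$ has side $t'\le2t$, so there is an edge pixel $e$ within distance $3t'\le6t$ of $p$. The pixel $e$ and its neighbors lie in the crease neighborhoods of both $P$ and the leaf of $p$. By equation (1), the sign of $\mathsf LZ(e)$ equals both $\sigma_P$ and $\sigma(p)$. Also $|\ell(e)|<\|a\|_\infty$ and $|\ell(p)-\ell(e)|\le12t\|a\|_\infty$.

(4) A pixel of the run at distance exactly $26t$ from $p$ would lie in $P[s/2]$. Its value of $\ell$ would differ from $\ell(p)$ by $26t\|a\|_\infty$, contradicting (3). The last claim follows from equation (1). ∎

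The next lemma is the main step in both upper bounds. It says that a perturbation that is cheap for $f_{\mathrm{L1}}$ is concentrated near the folds and essentially has their sign.

**Lemma 19 (Localization).** *Let $W$ vanish on the sample set of Algorithm 1, and put $X=f_{\mathrm{L1}}(Z+W)-f_{\mathrm{L1}}(Z)$. Then $X\ge0$, and the following hold, where $t_T$ is the side of the tile $T$.*

- *(a) $\sum_{T\not\subseteq U}t_T^{-2}\|W\|_T\le CX$.*
- *(b) $\sum_U(\sigma W)_-\le CN^2X$.*
- *(c) If $X=0$, $p\in U$, and $W$ vanishes at the edge pixels of $I(p)$, then $W(p)=0$.*

*Proof.* On $U$ put $\nu_i=(\sigma D_i(Z+W))_-$. Let $V$ be either $U_0$ or $U$. On $V$ we have $|D_iZ|=\sigma D_iZ$. At a pixel outside $V$, either $D_iZ=0$, or the pixel is in $\mathcal S$ and $D_iW=0$. Using $|x|=\sigma x+2(\sigma x)_-$, we obtain
$$X=\sum_V\sigma\,\mathsf LW+2\sum_V(\nu_1+\nu_2)+\|DW\|_{\Omega\setminus V}.\tag{6}$$

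By Lemma 18, adjacent pixels of $V$ have the same sign, and $V[1]\subseteq\Omega$. So the first sum in (6) telescopes to the sum of $\sigma(p)(W(p')-W(p))$ over adjacent pairs $p\in V$, $p'\notin V$. Pairs with $p'\in\mathcal S$ contribute zero by Step 2. The other pairs make up interfaces between a tile in $V$ and a tile $T'$ outside $V$.

By Lemma 14 and Step 5, each such interface contributes at least $-\|DW\|_\Theta$, where $\Theta\subseteq T'$ is the triangle built on it. These triangles are disjoint. Indeed, each pixel of $\Theta$ is strictly closer to the side of $T'$ containing the interface than to the other sides, and triangles on the same side lie over disjoint segments.

For $V=U_0$, all the triangles lie in $U\setminus U_0$. For $V=U$, they lie in $\Omega\setminus U$. So the two cases of (6) give
$$X\ge\|DW\|_{\Omega\setminus U}\qquad\text{and}\qquad X\ge2\sum_U(\nu_1+\nu_2).\tag{7}$$
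Thus $X\ge0$, and (a) follows from Lemma 16.

For (b), take a run $I$ in direction $e_i$, with $t$ as in Lemma 18(4). The sign $\sigma$ is constant on $I$. Put $u=\sigma W$ along its line, and call a pixel of $I$ *exceptional* if $D_iZ\ne0$ there. At the other pixels of $I$ we have $D_iu\ge-\nu_i$.

There are at most two exceptional pixels, and they are consecutive. So every pixel of $I$ can be reached from one end of $I$ without first passing an exceptional pixel. Write this path as $p_1,\dots,p_n$, and let $p_0\notin U$ be the pixel just before it. Then
$$u(p_n)=u(p_0)+n\big(u(p_1)-u(p_0)\big)+\sum_{0<j<n}(n-j)D_iu(p_j),\qquad n<52t.\tag{8}$$

If $p_0\in\mathcal S$, the first two terms vanish. Otherwise $p_0$ is the end of a row or column $K$ of a tile outside $U$, whose side is between $t/2$ and $2t$. The difference $u(p_1)-u(p_0)$ is the last first difference within $K$ plus $D_iu(p_0)$. By (5), the first two terms of (8) are then at most $C(t^{-1}\|W\|_K+t\|DW\|_K)$ in absolute value.

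Summing over $I$ and using $t\le N$ gives
$$\sum_I(\sigma W)_-\le C\sum_K\big(\|W\|_K+N^2\|DW\|_K\big)+CN^2\sum_I\nu_i ,$$
where $K$ ranges over the at most two segments at the ends of $I$. The runs cover $U$, distinct runs in the same direction are disjoint, and each $K$ is used at most twice. Summing over the distinct runs and applying (a) and (7) proves (b).

For (c), suppose that $X=0$. Then $W$ and $D_iW$ vanish outside $U$, and $\nu_i=0$. Follow the path to $p$ described above. We have $u(p_0)=u(p_1)=0$. Hence $u$ is nondecreasing up to the first exceptional pixel or, if there is none, up to the pixel just past the other end of the run. At that pixel $u=0$. Since $p$ lies on this stretch, $u(p)=0$. ∎

## Appendix D. Proof of Theorem 11

Let $\mathcal M$ be the output of Algorithm 1, and let $W$ and $X$ be as in Lemma 19. Write $f_w=f_{\mathrm{L1}}+\eta Q$, where $Q$ has the weight $g(p)=\|p\|_2^2/(2N^2)$. On $\Omega$ we have $0\le g\le1$, the first differences of $g$ are $O(1/N)$, and $\mathsf Lg=2/N^2$ away from the border.

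**Extending the sign.** For each tile $T\subseteq U$ of side $t$, choose $\psi_T:\mathbb Z^2\to[0,1]$ that equals 1 on $T[1]$ and vanishes outside $T[t/4]$. We can take its first differences to be $O(1/t)$ and its second differences to be $O(1/t^2)$. Define
$$\chi^\pm=1-\prod_{T\subseteq U,\ \sigma|_T=\pm1}(1-\psi_T),\qquad\chi=\chi^+-\chi^- .$$
Then $|\chi|\le1$, and $\chi$ vanishes near the border of $\Omega$.

By Lemma 18(3), $\chi$ equals $\sigma(p)$ at every $p\in U$ and at its neighbors. By Lemma 18(1), near a pixel of a tile $T'$ only a bounded number of the $\psi_T$ are nonzero, and their tiles have sides within a factor 2 of $t_{T'}$. The product rule for differences now gives
$$\mathsf L(g\chi)=2\sigma/N^2\ \text{ on }U,\qquad|\mathsf L(g\chi)|\le Ct_{T'}^{-2}\ \text{ on each tile }T'\not\subseteq U.\tag{9}$$

**Bounding the change in $Q$.** At every pixel,
$$|D_i(Z+W)|-|D_iZ|\ge\chi\,D_iW .$$
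On $U$ this holds because $\chi D_iZ=|D_iZ|$. On $\mathcal S$ both sides vanish. Elsewhere $D_iZ=0$ and $|\chi|\le1$.

Multiply by $g$ and sum by parts. Using (9) and the fact that $W=0$ on $\mathcal S$,
$$Q(Z+W)-Q(Z)\ge\sum_\Omega W\,\mathsf L(g\chi)\ge\frac2{N^2}\sum_U\sigma W-C\sum_{T\not\subseteq U}t_T^{-2}\|W\|_T .$$
Now $\sigma W=|W|-2(\sigma W)_-$ and $t_T\le N$. So parts (a) and (b) of Lemma 19 give an absolute constant $C_1\ge1$ with
$$Q(Z+W)-Q(Z)\ge\frac{2}{N^2}\|W\|_\Omega-C_1X .$$
For $\eta\le\eta_0=1/C_1$ we conclude that
$$f_w(Z+W)-f_w(Z)\ge(1-\eta C_1)X+\frac{2\eta}{N^2}\|W\|_\Omega\ge\frac{2\eta}{N^2}\|W\|_\Omega .$$
This is (4). The bound for polyhedral scenes follows from Proposition 4. ∎

## Appendix E. Proof of Theorem 9

If $r\le96$, use $f_{\mathrm{L1}}$ and add all edge pixels to the output of Algorithm 1. By Lemma 19, $X\ge0$, with equality only for $W=0$. This proves the theorem in that case. Otherwise, let $b^*\ge16$ be the largest power of two with $6b^*<r$. Then $b^*\ge r/12$.

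**The objective.** A *Jensen filter* is a linear functional
$$JZ=\sum_j\mu_jZ(p_j)-Z(p).$$
Here the $p_j$ are two or three affinely independent pixels, the $\mu_j$ are positive with sum 1, and $p=\sum_j\mu_jp_j$ is a pixel. Let $f_b(Z)$ be the sum of $|JZ|$ over all Jensen filters whose support lies in $\Omega$ and has diameter at most $6b$. We take
$$f=f_{\mathrm{L1}}+\sum_{b=16,32,\dots,b^*}\tau^{b}f_b ,$$
with $\tau>0$ chosen below. This objective is convex convolutional of width $r$.

**The samples.** Start with the output of Algorithm 1. Cut each tile of side $t$ into dyadic *blocks* of side $\min(t,b^*)$. For each block that contains an edge pixel, apply Lemma 17 to both closed sides of the fold of its leaf. Add the resulting points, at most twenty, to $\mathcal M$. They lie in the crease neighborhood of the leaf.

There are $O(\kappa)$ blocks of side less than $b^*$. Consider a block of side $b^*$ that contains an edge pixel, and suppose by symmetry that $|a_1|\ge|a_2|$. In each of the block's $b^*$ rows, the pixel of $\Omega$ nearest to the fold is an edge pixel by equation (1), and it is within distance $b^*$ of the block. A pixel is this close to at most nine such blocks. So there are at most $9|\mathcal E|/b^*$ of them, and $|\mathcal M|\le C(\kappa+|\mathcal E|/r)$.

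**Recovery one scale at a time.** Let $W\ne0$ vanish on $\mathcal M$, and put $X_b=f_b(Z+W)-f_b(Z)$. We claim that the list
$$X,\ X_{16},\ X_{32},\ \dots,\ X_{b^*}\tag{10}$$
has a nonzero entry, and that its first nonzero entry is positive.

We know that $X\ge0$, so assume $X=0$. By Lemma 19, $W$ vanishes outside $U$, and $\sigma W=|W|$ on $U$.

Suppose that $W$ vanishes at the edge pixels of all tiles of side less than $b$. For $b=16$ this is vacuous. By Lemma 18(1) and Lemma 19(c), $W$ then vanishes on all tiles of side less than $b/2$. So every pixel with $W\neq0$ lies in a leaf $P$ of side $s\ge32b$.

A filter $J$ of $f_b$ that involves such a pixel is supported in $P[s/2]$. There $\sigma_PZ$ is convex, and $\sigma_PW=|W|$ by Lemma 18(3). Hence $\sigma_PJZ\ge0$, and
$$|J(Z+W)|-|JZ|\ge\sigma_PJW=J|W|.\tag{11}$$
For the remaining filters, both ends of (11) are zero. The coefficients of a filter sum to zero, and all its translates that meet the support of $W$ lie in $\Omega$. Therefore $\sum_JJ|W|=0$, and $X_b\ge0$.

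Suppose now that $W(p)\ne0$ at an edge pixel $p$ of a block of side $b$. By Lemma 17 and Carathéodory's theorem, some filter $J$ of $f_b$ compares $p$ with sampled pixels on the same side of the fold. For this filter, $JZ=0$ and $JW=-W(p)$. Then (11) reads $|W(p)|\ge-|W(p)|$ and is strict, so $X_b>0$.

Thus $X_b=0$ forces $W$ to vanish at the edge pixels of all blocks of side $b$, which continues the induction. If the whole list (10) were zero, $W$ would vanish at every edge pixel, and Lemma 19(c) would give $W=0$. This proves the claim.

**Choice of $\tau$.** Divide the space $\{W:W|_{\mathcal M}=0\}$ into finitely many pointed polyhedral cones on which the directional derivatives at $Z$ of $f_{\mathrm{L1}}$ and of all the $f_b$ are linear. For small $W$, these derivatives equal the entries of (10).

By the claim, for all sufficiently small $\tau$ the directional derivative of $f$ is positive on each of the finitely many extreme rays. It is then positive for every $W\ne0$. By convexity, $Z$ is the unique solution of (2).

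The derivatives depend only on $\mathcal M$ and on the signs of the second differences and filter outputs at $Z$. For given $N$ and $r$ there are finitely many possibilities, so one value of $\tau$ works for all profiles. ∎

## Appendix F. Proof of Proposition 13

(1) Use coordinates centered at the pixel $(N/2,N/2)$, and let
$$Z(x,y)=(x/16-|y|)_+ .$$
This is $N$ times the profile of a fixed polyhedral scene, and scaling does not affect $m_f$.

Fix $L\in\{16,32,\dots,N/8\}$, and suppose that no sample has $L<x<2L$. Let $h(x)$ be the tent function supported on $[L,2L]$ with height 1. Then $Z-hZ$ is feasible for (2).

Every column with $L\le x\le2L$ has $\sum_y|D_2Z(x,y)|=4$. Since $\sum_xh(x)=L/2$, the vertical part of the objective decreases by at least $2L$.

The function $hZ$ is nonzero in fewer than $L/4$ rows. In each row,
$$D_1(hZ)(x)=h(x)D_1Z(x)+Z(x)D_1h(x)+\sum_\pm\big(h(x\pm1)-h(x)\big)\big(Z(x\pm1)-Z(x)\big).$$
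Summed in absolute value over $x$, the three terms contribute at most $1/16$, $(L/8)(8/L)=1$ and $1/4$. So the horizontal part of the objective increases by at most $2\cdot\frac{21}{16}\cdot\frac L4<2L$.

Hence $Z$ is not a minimizer. Each of the $\log_2N-6$ disjoint ranges $L<x<2L$ must therefore contain a sample.

(2) The step has $f(Z)\ge2N$. The profile that equals $Z$ on $\mathcal M$ and zero elsewhere is feasible and costs at most $16|\mathcal M|$. So optimality of $Z$ requires $|\mathcal M|\ge N/8$. ∎
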